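# Multiple Reserves Beyond Matroids: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

In the MAXIMIZING MULTIPLE RESERVES (MMR) problem, we are given a list of valuation profiles and must choose one reserve price per bidder to maximize the revenue of the VCG mechanism. Roughgarden and Wang gave a $\frac12$-approximation algorithm for matroid environments. We determine what can be guaranteed without the matroid assumption.

Let $N$ be the number of positive valuations in the input. In every downward-closed environment, some anonymous reserve earns a $1/(1+\ln N)$ fraction of the optimum. We prove that achieving $(1+\epsilon)/\ln N$ with non-anonymous reserves is NP-hard. This holds when bidders are the edges of a bipartite graph and the winners form a matching. It also holds in multi-unit auctions in which just one bidder wants more than one unit. For these two families, with valuations in $\{0\}\cup[1,H]$, the threshold is exactly $1/(1+\ln H)$.

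The $(1+\epsilon)/\ln N$ bound extends to every class of downward-closed environments that contains a non-matroid and is closed under disjoint union and truncation. For multi-unit auctions with demands at most a constant $d$ and supply at least $2d$, the best ratio of an efficient randomized algorithm is $\Theta(1/d)$, unless $NP\subseteq RP$. Under the same assumption, the thresholds in $H$ and $d$ also govern efficient online learning.

Additional Key Words and Phrases: VCG Mechanism, Non-Anonymous Reserve Prices, Hardness of Approximation, No Alpha-Regret

## 1. INTRODUCTION

A seller who knows something about her bidders can give each of them a different reserve price. How much of the revenue of the best such prices can she secure in polynomial time? The known answers depend on the form of her knowledge.

*Bayesian optimization.* Suppose valuations are drawn independently from known distributions with monotone hazard rates. Then the VCG mechanism with monopoly reserves earns at least half the optimal revenue in every downward-closed environment [Hartline and Roughgarden 2009].

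*Offline optimization.* In the MMR problem, the seller has an arbitrary list of valuation profiles. Paes Leme et al. [2016] proved this problem NP-hard. Roughgarden and Wang [2016] gave a $\frac12$-approximation for all matroids, and showed that beating $\frac{884}{885}$ is NP-hard even for one item. The guarantee has since been raised to $0.684$ for one item [Derakhshan et al. 2019], and to $0.63$ for identical items and unit-demand bidders [Derakhshan et al. 2021].

*Online no-regret learning.* Here the profiles arrive one by one, and reserves are set before each arrival. Roughgarden and Wang [2016] retain the factor $\frac12$ for matroids. Niazadeh et al. [2021] obtain it for one item with bandit feedback. Dudík et al. [2017] obtain vanishing regret given an offline optimization oracle.

The polynomial-time guarantees in the last two settings are all for matroids. Many simple markets are not matroids, because some bidder needs two particular items, or a block of identical ones. The Bayesian result suggests that a constant factor might survive in such markets, and we know of no published lower bound that excludes a factor of $0.99$. We show that the right factor is logarithmic, and we find its leading constant.

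### 1.1. Our Results

An anonymous reserve gives a $1/(1+\ln N)$-approximation in every downward-closed environment, and it can be found efficiently whenever the VCG mechanism can be run efficiently. If valuations lie in $\{0\}\cup[1,H]$, a random anonymous reserve that ignores the input gives $1/(1+\ln H)$ (Theorem 3.1). Our main results are matching lower bounds, on environments in which the VCG mechanism runs in polynomial time.

1. *Matchings* (Theorem 5.4). When bidders are the edges of a bipartite graph, the ratios $(1+\epsilon)/\ln N$ and $1/(1+\ln H)+\epsilon$ are NP-hard to achieve, for all fixed $\epsilon>0$ and rational $H>1$.
2. *One large bidder* (Theorem 5.6). The same holds in multi-unit auctions in which all bidders but one have unit demand. Without that bidder, $0.63$ is achievable.
3. *A dichotomy* (Theorem 5.8). Consider a class of downward-closed environments that is closed under disjoint union and under capping the number of winners. Either it contains only matroids, and the $\frac12$-approximation applies, or $(1+\epsilon)/\ln N$ is NP-hard to achieve.
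4. *Bounded demands* (Theorems 3.4 and 5.6). With demands at most $d$ and supply at least $2d$, there is a randomized $1/(40d+1)$-approximation. For fixed odd $d\ge3$, achieving $1/d+\epsilon$ is NP-hard.

Sections 4 and 6 give the online counterparts. For example, consider matching environments with valuations in $\{0\}\cup[1/H,1]$. Unless $NP\subseteq RP$, no efficient learner guarantees a better ratio than a seller who never looks at the data.

The lower bounds exploit the fact that, outside matroids, adding a bidder can reduce VCG revenue [Ausubel and Milgrom 2006; Dughmi et al. 2009]. We first build markets in which competition extracts almost the full welfare, but only if the set of admitted bidders encodes a satisfying assignment. We then repeat each market at many price scales, so that the reserves themselves collect little. Multiple price scales are a familiar device in hardness proofs for item pricing (e.g. [Demaine et al. 2008]). Our reductions do not use the PCP theorem.

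## 2. PRELIMINARIES

### 2.1. Downward-Closed Environments

An *environment* consists of a set $E$ of $n$ bidders and a non-empty family of *feasible* subsets that is closed under taking subsets. We write $S+i$ and $S-i$ for adding and removing a bidder. The environment is a *matroid* if it has the exchange property: for all feasible $S,S'$ with $|S'|<|S|$, the set $S'+i$ is feasible for some $i\in S\setminus S'$.

In a *matching environment*, the bidders are the edges of a bipartite graph and the feasible sets are the matchings. In a *multi-unit environment*, each bidder has a public positive integer demand, and a set is feasible if its total demand is at most the supply $k$.

A set is feasible in a *disjoint union* of environments if its part in each of them is feasible. The *truncation* of an environment at $k$ keeps the feasible sets of size at most $k$. Both operations preserve matroids.

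### 2.2. The VCG Mechanism with Reserves

Fix a profile $\mathbf v\ge0$. Let $v(S)=\sum_{i\in S}v_i$, and let $w(A)$ be the maximum of $v(S)$ over feasible $S\subseteq A$. Run on the bidders $A$, the VCG mechanism selects a maximizer and charges each winner $i$ the amount
$$v_i-\big(w(A)-w(A-i)\big)\in[0,v_i].$$
A loser $i$ has $w(A-i)=w(A)$, so the total payment is
$$P(A)=w(A)-\sum_{i\in A}\big(w(A)-w(A-i)\big).\tag{1}$$
Thus $P(A)$ may be evaluated using any maximizer, and it is unaffected by bidders of value zero.

With reserves $\mathbf r$, the mechanism is run on $A=\{i:v_i\ge r_i\}$, and each winner pays the maximum of her reserve and her VCG payment. The revenue is denoted $R(\mathbf r,\mathbf v)$. A reserve of $\infty$ stands for any price above all valuations. Our results hold for every tie-breaking rule.

An MMR instance consists of an environment and profiles $\mathbf v^1,\dots,\mathbf v^m$. Its optimum is $OPT=\max_{\mathbf r}\sum_jR(\mathbf r,\mathbf v^j)$, and $N$ is the number of pairs $(i,j)$ with $v_i^j>0$. An $\alpha$-approximation earns at least $\alpha\cdot OPT$, in expectation if it is randomized.

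## 3. OFFLINE ALGORITHMS

### 3.1. Warm-Up: An Anonymous Reserve

We begin with the guarantee that our lower bounds will match. The proof adapts the single-price arguments of Guruswami et al. [2005] and Balcan et al. [2008] to the VCG mechanism. Let $W\ge OPT$ be the sum of the optimal welfares of the profiles.

**THEOREM 3.1.** *In every environment:*

1. *One of the $N$ positive valuations, used as an anonymous reserve, earns at least $W/(1+\ln N)$.*
2. *If valuations lie in $\{0\}\cup[1,H]$, then a random anonymous reserve, whose distribution depends only on $H$, earns at least $W/(1+\ln H)$ in expectation.*

PROOF. Fix a profile. For $t>0$, let $S_t$ be a feasible set that maximizes $v(S)-t|S|$. The maximum is a piecewise linear function of $t$ that falls from $w(E)$ to $0$, with slope $-|S_t|$ away from its breakpoints. Hence $\int_0^\infty|S_t|\,dt=w(E)$.

By downward closure, every member of $S_t$ has value at least $t$. Let $S$ maximize welfare among the bidders of value at least $t$. Then $v(S)\ge v(S_t)$, while $v(S)-t|S|\le v(S_t)-t|S_t|$. It follows that $|S|\ge|S_t|$.

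Let $s(t)$ be the sum of $|S_t|$ over the profiles. We have shown that $\int_0^\infty s(t)\,dt=W$, and that an anonymous reserve $r$ earns at least $r\,s(t)$ if it admits the same bidders as $t$.

For the first part, let $\rho$ be the best revenue among the $N$ candidates. Rounding $t$ up to the next valuation shows that $s(t)\le\rho/t$. (If there is no next valuation, then $s(t)=0$.) Since $s(t)$ is an integer and is at most $N$,
$$W\le\int_0^\rho\min\{N,\rho/t\}\,dt=\rho(1+\ln N).$$

For the second part, let $c=1/(1+\ln H)$. Give the reserve an atom of mass $c$ at $1$ and density $c/t$ on $(1,H]$. The atom contributes at least $c\int_0^1s(t)\,dt$, and the density contributes at least $c\int_1^Hs(t)\,dt$. These sum to $cW$. □

### 3.2. Bounded Demands

Consider a multi-unit environment with demands at most $d$ and supply $k\ge2d$. For a profile $\mathbf v$, fix a welfare-maximizing set $O$. Let $\theta$ be the largest value of a set of bidders outside $O$ with total demand at most $d$. Define $h_i(r)=r$ if $v_i>2\theta$ and $r\le v_i$, and $h_i(r)=0$ otherwise. A superscript indicates the profile.

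Like Roughgarden and Wang [2016], we take the better of two vectors, one of which is optimized bidder by bidder. We replace their all-zero vector with one that excludes bidders at random.

**MMR Algorithm (Bounded Demands)**

1. For each bidder $i$, choose $r_i$ to maximize $\sum_jh_i^j(r_i)$.
2. Draw $x$ uniformly from $[1,1+8d/k]$. Independently for each $i$, set $r_i'=0$ with probability $1/x$, and $r_i'=\infty$ otherwise.
3. Return the better of $\mathbf r$ and $\mathbf r'$.

With dynamic programming for the knapsack problems, the running time is polynomial in $d$ and the input size.

**LEMMA 3.2.** *For all $\mathbf r$ and $\mathbf v$,*
$$\sum_ih_i(r_i)\le R(\mathbf r,\mathbf v)\le2k\theta+\sum_ih_i(r_i).$$

PROOF. We claim that $w(A)\ge w(A-i)+v_i-2\theta$ whenever $i\in A$. If $i\notin O$, this holds because $v_i\le\theta$.

If $i\in O$, start from an optimal set for $A-i$, and remove bidders outside $O$ one at a time until $i$ fits. She fits at the latest when only members of $O$ remain. Fewer than $d$ units were freed before the last removal. So the removed bidders split into two sets of demand at most $d$, and their total value is at most $2\theta$. This proves the claim.

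By the claim, every VCG payment is at most $2\theta$. Also, a bidder with $v_i>2\theta$ wins whenever she clears her reserve, and then pays between $r_i$ and $r_i+2\theta$. Any other winner pays at most $v_i\le2\theta$. There are at most $k$ winners, and the lemma follows. □

**LEMMA 3.3.** *For every profile, $\mathbb E[R(\mathbf r',\mathbf v)]\ge k\theta/(20d)$.*

PROOF. Let $A_p$ contain each bidder independently with probability $p$, and let $f(p)=\mathbb E[w(A_p)]$. Differentiating in each bidder's probability gives
$$pf'(p)=\mathbb E\sum_{i\in A_p}\big(w(A_p)-w(A_p-i)\big).$$
By (1), $\mathbb E[P(A_p)]=f(p)-pf'(p)$, which is the derivative of $xf(1/x)$ at $x=1/p$. Now put $\Delta=8d/k$ and $p=1/(1+\Delta)$. Averaging over $x$,
$$\mathbb E[R(\mathbf r',\mathbf v)]=\frac1\Delta\left(\frac{f(p)}p-f(1)\right).$$

Let $Z$ be a set that attains $\theta$, and let $\mathcal E$ be the event that $O\cap A_p$ has demand at most $k-d$. This event is independent of $Z\cap A_p$, and it implies that $(O\cup Z)\cap A_p$ is feasible. Hence $f(p)\ge pf(1)+p\theta\Pr[\mathcal E]$, and the expected revenue is at least $\theta\Pr[\mathcal E]/\Delta$. Since $\frac3{56}>\frac1{20}$, it suffices to show that $\mathcal E$ fails with probability at most $\frac47$.

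If $y=d/k$ lies in $[\frac18,\frac12]$, then Markov's inequality bounds the failure probability by $1/((1+8y)(1-y))\le\frac47$.

If $y<\frac18$, we may assume that $O$ has demand more than $k-d$, since otherwise $\mathcal E$ always holds. The demand of $O\setminus A_p$ then has mean $\mu\ge\frac\Delta2\cdot\frac{7k}8=\frac72d$ and variance at most $d\mu$. The event fails only if this demand is less than $d$. By Chebyshev's inequality, this has probability at most $d\mu/(\mu-d)^2\le\frac{14}{25}<\frac47$. □

**THEOREM 3.4.** *In multi-unit environments with demands at most $d$ and supply at least $2d$, the algorithm is a $1/(40d+1)$-approximation.*

PROOF. Apply Lemma 3.2 to optimal reserves $\mathbf r^*$ to get
$$OPT\le2k\sum_j\theta^j+\sum_i\sum_jh_i^j(r_i^*).$$
By Lemma 3.3, the first term is at most $40d$ times the expected revenue of $\mathbf r'$. By Lemma 3.2 and the choice of $\mathbf r$, the second term is at most the revenue of $\mathbf r$. □

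## 4. ONLINE ALGORITHMS

An online learner knows the environment, and chooses $\mathbf r^t$ before seeing $\mathbf v^t\in[0,1]^n$. Its *$\alpha$-regret* [Kakade et al. 2009] on a fixed sequence of profiles is
$$\alpha\max_{\mathbf r}\frac1T\sum_{t=1}^TR(\mathbf r,\mathbf v^t)-\mathbb E\left[\frac1T\sum_{t=1}^TR(\mathbf r^t,\mathbf v^t)\right].$$
Following Roughgarden and Wang [2016], we say that it has *no $\alpha$-regret* if, for each constant $\epsilon>0$, this quantity is at most $\epsilon$ on all sequences after $\mathrm{poly}(n)$ rounds.

**THEOREM 4.1.** *There are polynomial-time learners with the following guarantees.*

1. *In any environment, with valuations in $\{0\}\cup[1/H,1]$ and $H$ known, the $\frac1{1+\ln H}$-regret is at most zero.*
2. *In multi-unit environments with demands at most a constant $d$ and supply at least $2d$, the $\frac1{40d+1}$-regret is $O(n\sqrt{\log T/T})$.*

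PROOF. For the first part, use the random reserve of Theorem 3.1, divided by $H$, in every round.

The second part follows the online algorithm of Roughgarden and Wang. For each bidder $i$, run an experts algorithm over the multiples of $1/\lceil\sqrt T\rceil$ in $[0,1]$, with gains $h_i^t$. Its total regret is $O(\sqrt{T\log T})$ [Cesa-Bianchi and Lugosi 2006]. Rounding a reserve down to this grid loses at most $\sqrt T$ in total gain.

Play the recommended vector $\mathbf r^t$ with probability $1/(40d+1)$, and a fresh draw of $\mathbf r'$ otherwise. By Lemmas 3.2 and 3.3, round $t$ earns at least
$$\frac{2k\theta^t+\sum_ih_i^t(r_i^t)}{40d+1}$$
in expectation. Sum over $t$ and compare with the upper bound in Lemma 3.2. □

## 5. OFFLINE LOWER BOUNDS

We call MMR *$\alpha$-hard* for a class of environments if, given an instance and a number $\tau$, it is NP-hard to distinguish $OPT\ge\tau$ from $OPT<\alpha\tau$.

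Throughout this section, $\varphi$ is a sufficiently long instance of an NP-complete satisfiability problem, and $L=\lceil\ln|\varphi|\rceil^2$. Hidden constants may depend on the class of environments, but not on $\varphi$.

### 5.1. From Choosing Bidders to Choosing Prices

Our reductions first consider a seller who can only admit or exclude bidders.

*Definition 5.1.* A *gap system* for a class $\mathcal C$, with constant *soundness* $\beta\in[0,1)$, is a polynomial-time map from $\varphi$ to:

- an environment in $\mathcal C$, with a *level* $\ell_i\in\{1,3\}$ for each bidder;
- a set $F$ of at least $L$ bidders of level $1$, called *fillers*;
- a list of *markets* $X_1,\dots,X_M\subseteq E$.

When $w$ and $P$ are computed with the levels as valuations, the following must hold.

(a) For every $j$, $w(X_j\setminus F)=O(|F|/L)$.

(b) If $\varphi$ is satisfiable, some $A\subseteq E$ has $P(A\cap X_j)\ge(1-O(1/L))|F|$ for all $j$.

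(c) Otherwise, every $A\subseteq E$ has $\frac1M\sum_jP(A\cap X_j)\le(\beta+O(1/L))|F|$.

The system is *flat* if all levels are $1$.

Given (a), it suffices to bound the fillers' payments when proving (c).

**LEMMA 5.2 (SCALING LEMMA).** *Suppose that $\mathcal C$ has a gap system with soundness $\beta$, and fix $\epsilon>0$. Then MMR for $\mathcal C$ is:*

1. *$(\beta+\epsilon)$-hard, even when all positive valuations are within a constant factor of each other;*
2. *$\frac{1+\epsilon}{\ln N}$-hard, if $\beta=0$;*
3. *$\left(\frac1{1+\ln H}+\epsilon\right)$-hard with valuations in $\{0\}\cup[1,H]$, for every fixed rational $H>1$, if $\beta=0$ and the system is flat.*

PROOF. Take a list of positive *scales* $s_1,\dots,s_D$, and define
$$\Sigma=\sum_as_a,\qquad\Pi=\max_{r\ge0}\ r\cdot|\{a:s_a\ge r\}|.$$
For each scale $s$ and market $X_j$, create a profile with $v_i=s\ell_i$ for $i\in X_j$ and $v_i=0$ elsewhere.

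If $\varphi$ is satisfiable, use reserve $0$ on the set $A$ from (b) and $\infty$ elsewhere. This earns at least $\tau=(1-O(1/L))M|F|\Sigma$.

Otherwise, fix any $\mathbf r$ and let $A_s=\{i:r_i\le s\ell_i\}$. A winner pays at most her VCG payment plus her reserve. In the profile given by $s$ and $X_j$:

- the VCG payments sum to $sP(A_s\cap X_j)$;
- the reserves of winning non-fillers sum to at most $s\,w(X_j\setminus F)$;
- a filler $i$ can win only if $r_i\le s$.

The last fact implies that each filler's reserve contributes at most $M\Pi$ over all profiles. Applying (a) and (c) at each scale, the total revenue is at most $M|F|\big((\beta+O(1/L))\Sigma+\Pi\big)$. Therefore
$$OPT\le\big(\beta+\Pi/\Sigma+O(1/L)\big)\tau.\tag{2}$$

For the first two parts, take $s_a=1/a$, so that $\Pi=1$ and $\Sigma\ge\ln D$. A large constant $D$ proves the first part.

For the second part, choose a constant $c$ with $M|E|\le|\varphi|^c$, and let $D=|\varphi|^{\lceil2c/\epsilon\rceil}$. Then $N\le DM|E|$ gives $\ln N\le(1+\epsilon/2)\ln D$. Also $1/L=o(1/\ln D)$. So the factor in (2) is at most $(1+o(1))/\ln D$, which is less than $(1+\epsilon)/\ln N$.

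For the third part, take $D=|\varphi|$ and $s_a=\min\{H,D/a\}$. Then $\Pi\le D$, while $\Sigma/D$ tends to $\int_0^1\min\{H,1/x\}\,dx=1+\ln H$. □

Each of our gap systems has $q$ *groups* of bidders and $qL$ fillers, so that (a)–(c) tolerate additive errors of $O(q)$. Each group comes with $K$ *tests*, and a *plan* selects one test in every group. Pairwise independence [Chor and Goldreich 1989] keeps the list of plans short.

**LEMMA 5.3.** *For every prime $q\ge K$, there is an explicit list of $q^2$ plans with the following property. If one test is marked in each of $G\ge1$ groups, then all but at most an $8K/G$ fraction of the plans select at least $G/(4K)$ marked tests.*

PROOF. For $a,b\in\mathbb Z_q$, select test number $((a+bg)\bmod q)\bmod K$ in group $g\in\mathbb Z_q$. For uniform $a$ and $b$, the selections are pairwise independent, and each test has probability at least $\lfloor q/K\rfloor/q\ge1/(2K)$. The number of marked tests selected has mean $\mu\ge G/(2K)$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu$. □

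### 5.2. Matching Environments

The idea is that one unused vertex can supply a competitor to every filler at once. A single failed test puts this vertex to use, and then all of that competition disappears.

**THEOREM 5.4.** *Fix $\epsilon>0$ and a rational $H>1$. In matching environments, MMR is $\frac{1+\epsilon}{\ln N}$-hard. With valuations in $\{0\}\cup[1,H]$, it is $\left(\frac1{1+\ln H}+\epsilon\right)$-hard.*

PROOF. By Lemma 5.2, it suffices to give a flat gap system with soundness $0$. We reduce from 3SAT.

*The gadget.* Take three left vertices $a,b,c$. For each literal $\lambda$ (two per variable), add new right vertices $x_\lambda,y_\lambda$ and the path
$$b-x_\lambda-a-y_\lambda-c.$$
Call its first edge $b_\lambda$, its last edge $c_{\neg\lambda}$, and the other two its *middle* edges. A test is a set of edges together with a *root* vertex. There are four kinds:

1. for each clause, the edges $b_\lambda$ of its literals, with root $b$;
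2. for each variable $\xi$, the edges $c_\xi$ and $c_{\neg\xi}$, with root $c$;
3. each middle edge by itself, with root $a$;
4. each of the four-edge paths, with root $a$.

An edge set $A$ *passes* a test if every maximum matching of the test's edges in $A$ covers the root. For the first three kinds, this says that $A$ contains an edge of the test. If $A$ contains both middle edges of a path, then it passes that path's test exactly when it omits at least one of the two end edges.

We claim that some $A$ passes all tests if and only if $\varphi$ is satisfiable. Given a satisfying assignment, take all middle edges, together with $b_\lambda$ and $c_\lambda$ for every true literal $\lambda$. This set passes every test.

Conversely, suppose that $A$ passes all tests. For each variable, choose one of its literals $\lambda$ with $c_\lambda\in A$ and make it true. Every clause has a literal $\lambda$ with $b_\lambda\in A$. The tests of the last two kinds force $c_{\neg\lambda}\notin A$, so $\lambda$ is true. This proves the claim.

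*The environment.* A group has $L$ left vertices, and a separate copy of the gadget on each triple of them. Let $K$ be the total number of tests in a group, and take $q$ groups for a prime $q\in[KL,2KL]$. Add one right vertex $z$, shared by all groups. Give each left vertex $u$ two more edges: its *spoke* $uz$, and its filler, which leads to a new right vertex of degree one.

*The markets.* There is one market for each plan of Lemma 5.3. From each group, it contains:

- the edges of the selected test, and the spoke of that test's root;
- the spokes and fillers of the $L-3$ vertices outside that test's triple.

A matching in a market uses at most two edges from each test, and at most one spoke. So $w(X_j\setminus F)\le2q+1$, which proves (a).

For a set $A$ and a market $X_j$, let $B=A\cap X_j$, and let $B_0$ be $B$ without its spokes. In $B_0$, the fillers are isolated edges and the tests are vertex-disjoint. All spokes meet at $z$. Hence $w(B)=w(B_0)+1$ if there is a spoke $uz\in B$ such that some maximum matching of $B_0$ misses $u$. Otherwise, $w(B)=w(B_0)$.

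*Completeness.* Let $A$ contain all spokes, all fillers, and a set that passes all tests in each gadget. The left endpoint of every spoke in $B$ is covered by all maximum matchings of $B_0$. So a maximum matching of $B_0$ is also maximum in $B$. It contains $q(L-3)$ fillers and leaves $z$ free.

Any one filler $e$ can be exchanged for its spoke. Thus $w(B-e)=w(B)$, and $e$ pays $1$. This proves (b).

*Soundness.* Suppose that $\varphi$ is unsatisfiable, and fix $A$. Let $G$ be the number of groups with at least three spokes in $A$. In each such group, choose a triple whose spokes are all in $A$, and mark a test of its gadget that $A$ fails.

If a plan selects a marked test, then the root's spoke is in $B$, and some maximum matching of $B_0$ misses the root. Hence $w(B)=w(B_0)+1$. For every filler $e\in B$,
$$w(B-e)\le w(B_0-e)+1=w(B)-1,$$
so no filler pays anything.

Under any plan, a filler whose spoke is not in $A$ is isolated in $B$ and pays nothing. At most $2q+LG$ spokes are in $A$. By Lemma 5.3, the fillers' total payment, averaged over plans, is at most
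$$2q+LG\cdot\frac{8K}G=2q+8KL=O(q).$$
(If $G=0$, it is at most $2q$.) This proves (c). □

### 5.3. Multi-Unit Environments

In our next construction, a large bidder sets the prices of the small ones only when she misses fitting by exactly one unit. To collect revenue, the seller must therefore solve linear equations. We combine equations using the following result.

**PROPOSITION 5.5** ([Lovett et al. 2009]). *For all integers $q,p\ge2$ and all $\gamma\in(0,\frac12)$, there is an explicit generator of strings $y\in\{0,1\}^q$, with seed length*
$$O\big(\log q+\log(p/\gamma)\log(p\log(1/\gamma))\big),$$
*that has the following property. For all integers $e_1,\dots,e_q$, the distribution of $\sum_ge_gy_g\bmod p$ is within statistical distance $\gamma$ of its distribution for uniform $y$.*

**THEOREM 5.6.** *Fix $\epsilon>0$.*

1. *Both conclusions of Theorem 5.4 hold for multi-unit environments in which all bidders but one have unit demand.*
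2. *For every fixed odd $d\ge3$, MMR is $(1/d+\epsilon)$-hard for multi-unit environments with demands in $\{1,d\}$ and supply at least $3d$.*

PROOF. We reduce from positive 1-in-3 SAT [Schaefer 1978]. Here a clause is a set of three variables, and $\varphi$ is satisfiable if some set of variables meets every clause exactly once. We build flat gap systems with soundness $0$ and $1/d$, respectively, and apply Lemma 5.2.

*The environment.* Let $p=2L+1$ for the first part, and $p=d$ for the second. A group consists of $L$ fillers and its own copy of the variables, all with unit demand. A test is a pair $(o,C)$ of a filler and a clause of that group. Let $K$ be the number of tests in a group, and take $q$ groups for a prime $q\in[KL^2p^2,2KL^2p^2]$.

Add $b$ *large* bidders of demand $d$. For the first part, $b=1$ and $d=(2q+1)p$. For the second, $b=2q+1$. In both cases $p$ is odd and divides $d$. The supply is
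$$k=qL+bd-1.$$

*The markets.* Apply Proposition 5.5 with $\gamma=1/L$. The seed length is $O(\log|\varphi|)$, so we can create one market for every pair of a plan and a seed.

Let $y$ be the string generated by the seed. Start with all fillers and all large bidders. In each group $g$ with $y_g=1$, take the selected test $(o,C)$ and replace $o$ by the three bidders of $C$. A market has at most $3q+b=O(q)$ non-fillers, which proves (a).

Fix $A$. The number of unit-demand bidders in $A\cap X_j$ is
$$u=|A\cap F|+\sum_ge_gy_g,\qquad\text{where }e_g=|A\cap C|-|A\cap\{o\}|$$
for the test $(o,C)$ selected in group $g$. Note that $u\le qL+2q\le k$. A largest feasible set takes the smallest demands first. So if $A$ contains $b'$ large bidders,
$$w(A\cap X_j)=u+\min\{b',\lfloor(k-u)/d\rfloor\}.$$
Removing a unit-demand bidder lowers this quantity by one unless $d$ divides $k-u+1$. Hence the fillers pay nothing unless $u\equiv qL\pmod p$.

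*Completeness.* Let $A$ contain all fillers, all large bidders, and a solution of $\varphi$ in each group. Every $e_g$ is zero, so $u=qL$ and $k-u=bd-1$. Exactly $b-1$ large bidders fit, and removing any unit-demand bidder makes room for the last one. So each of the $qL$ unit-demand bidders pays $1$, which proves (b).

*Soundness.* Suppose that $\varphi$ is unsatisfiable. Let $G$ be the number of groups with a filler in $A$. If $G<q/L$, then $|A\cap F|<q$ and we are done.

Otherwise, in each of these groups mark a test $(o,C)$ with $o\in A$ and $|A\cap C|\ne1$. When a marked test is selected, $e_g\in\{-1,1,2\}$, so $e_g$ is invertible modulo $p$. By Lemma 5.3, all but at most a $1/L$ fraction of the plans select at least $Lp^2/4$ marked tests.

Fix such a plan. For uniform $y$, Fourier inversion over $\mathbb Z_p$ gives
$$\Pr[u\equiv qL]\le\frac1p\sum_{a=0}^{p-1}\prod_g\left|\cos\frac{\pi ae_g}p\right|\le\frac1p+\left(\cos\frac\pi p\right)^{Lp^2/4}\le\frac1p+e^{-L}.$$
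The last step uses $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. Drawing $y$ from the generator adds at most $1/L$.

Thus the fillers pay anything in at most a $1/p+O(1/L)$ fraction of the markets, and they never pay more than $|F|$ in total. This proves (c), with $\beta=0$ in the first part and $\beta=1/d$ in the second. □

For even $d\ge4$, the second part applies with $d-1$ in place of $d$. So Theorem 3.4 is optimal up to an absolute constant.

### 5.4. A General Lower Bound for Non-Matroids

We now show that any failure of the exchange property can be amplified to the same threshold. We use the following standard local form of such a failure (see [Schrijver 2003, Chapter 39]).

**PROPOSITION 5.7.** *Every environment that is not a matroid has a set $C$ and distinct bidders $a,b,c\notin C$ such that $C+a+b$ and $C+c$ are feasible, while $C+c+a$ and $C+c+b$ are not.*

PROOF. Among pairs of feasible sets with $|S'|<|S|$ that violate the exchange property, choose one that minimizes $|S'\setminus S|$. By downward closure, this number is positive.

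Suppose that it is at least two, and take $x\in S'\setminus S$. By minimality, we can augment $S'-x$ twice from $S$, obtaining a feasible set $S'-x+y+y'$. By minimality again, we can augment $S'$ from this set. Then $S'+y$ or $S'+y'$ is feasible, a contradiction.

So $S'\setminus S$ consists of a single bidder $c$. Take $C=S\cap S'$ and any two bidders $a,b\in S\setminus S'$. □

**THEOREM 5.8.** *Let $\mathcal C$ be a class of environments that is closed under disjoint union and truncation. If $\mathcal C$ contains a non-matroid, then MMR for $\mathcal C$ is $\frac{1+\epsilon}{\ln N}$-hard for every fixed $\epsilon>0$.*

The hard environments are given explicitly as unions and truncations of copies of one fixed environment. The VCG mechanism can be run on them in polynomial time, by dynamic programming over the number of winners.

PROOF. We give a gap system with soundness $0$, reducing from 3SAT with three distinct variables per clause.

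Fix a non-matroid in $\mathcal C$, take $C,a,b,c$ from Proposition 5.7, and let $t=|C|+2$. Bidders who appear in no market can be ignored. In particular, we can create a *free* bidder, who conflicts with no one, by taking a new copy of the environment and using only its bidder $c$.

*The gadget.* A variable $\xi$ is represented by a copy of the environment and a free bidder $o$. The members of $C+c$ have level $3$, and all other bidders have level $1$. The two literals have *probes*
$$Q_\xi=C+c+o,\qquad Q_{\neg\xi}=C+a+b+c.$$
Say that a set $A$ makes $\xi$ true if $C+c\subseteq A$, and false otherwise.

A feasible subset of either probe has at most $t$ bidders. We claim that if $A$ makes a literal $\lambda$ false, then $A\cap Q_\lambda$ has a welfare-maximizing feasible subset with at most $t-1$ bidders.

For $\lambda=\xi$, this holds because $A$ omits one of the $t$ members of $Q_\xi$. For $\lambda=\neg\xi$, the set $C+c$ is available and has $t-1$ bidders. It is optimal, because a feasible set that contains $a$ or $b$ must omit a member of $C+c$, which loses $3$ and gains at most $2$. This proves the claim.

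*The environment and markets.* A group is the disjoint union of one gadget per variable, truncated at $3t-2$. Its tests are the $K$ clauses. For a prime $q\in[KL,2KL]$, take the disjoint union of $q$ groups and $qL$ free fillers. Call this the *relaxed* environment, and write $w'$ for its welfare. The actual environment is its truncation at
$$k=q(3t-2)+qL-1.$$
The market of a plan contains all fillers and, in each group, the three probes of the selected clause. Then $w(X_j\setminus F)\le9tq$, which proves (a).

*Completeness.* Fix a satisfying assignment. Let $A$ contain all fillers and all copies of $C+o$, together with $c$ for each true variable and $a,b$ for each false variable. Then $A\cap Q_\lambda$ is feasible in its gadget. It has $t$ bidders if $\lambda$ is true, and $t-1$ if $\lambda$ is false.

So $B=A\cap X_j$ has at least $3t-2$ bidders in each group, and only the truncations constrain its subsets. Every maximal relaxed-feasible subset of $B$ therefore has $k+1$ bidders and contains all fillers. Let $S$ be one that attains $w'(B)$.

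A feasible subset of $B$ has at most $k$ bidders, so it can be extended in the relaxed environment. Hence $w(B)\le w'(B)-1$. The set $S-e$ attains this bound for every filler $e$, so $w(B-e)=w(B)$. In any one of these optimal sets, each of the $qL-1$ fillers pays $1$. This proves (b).

*Soundness.* Suppose that $\varphi$ is unsatisfiable, and fix $A$. In every group, mark a clause that $A$ makes false.

Suppose that a plan selects a marked clause, and let $B=A\cap X_j$. By the claim, that clause's group has an optimal set with at most $3t-3$ bidders. So some relaxed optimum has at most $k$ bidders, and $w(B)=w'(B)$. For every filler $e\in B$,
$$w(B-e)\le w'(B-e)=w(B)-1,$$
so the fillers pay nothing.

By Lemma 5.3, the fillers' total payment, averaged over plans, is at most $qL\cdot8K/q=O(q)$. This proves (c), and Lemma 5.2 completes the proof. □

## 6. ONLINE LOWER BOUNDS

Roughgarden and Wang [2016, Section 6] showed that offline hardness transfers to online learning, by feeding the learner random profiles from a hard instance. We include a short version of their argument.

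**THEOREM 6.1.** *Unless $NP\subseteq RP$, there is no polynomial-time learner with no $\alpha$-regret in any of the following cases, where $\alpha$, $H$ and $d$ are constants:*

1. *$\alpha>1/(1+\ln H)$, for rational $H>1$ and valuations in $\{0\}\cup[1/H,1]$, in matching environments or in multi-unit environments with a single bidder of non-unit demand;*
2. *$\alpha>1/d$, for odd $d\ge3$, in multi-unit environments with demands in $\{1,d\}$ and supply at least $3d$;*
3. *$\alpha>0$, in any class that satisfies the hypotheses of Theorem 5.8.*

PROOF. In each case, Lemma 5.2 and the gap systems above give $\alpha_0$-hardness for a constant $\alpha_0<\alpha$. In the hard instances, the positive valuations are within a constant factor of each other.

Rescale so that the largest valuation is $1$, and measure revenue per profile. The threshold $\tau$ is then $\Omega(|F|)$, so we may assume that $\tau\ge1$.

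Let $\delta=(\alpha-\alpha_0)/2$. Run the learner on independent, uniformly random profiles of the instance, for the polynomially many rounds that bring its $\alpha$-regret down to $\delta$. Evaluate each of its reserve vectors on the whole instance, and accept if one of them earns at least $\alpha_0\tau$. This takes polynomial time and never accepts when $\varphi$ is unsatisfiable.

Now suppose that $\varphi$ is satisfiable, so that $OPT\ge\tau\ge1$. The learner's benchmark has expectation at least $OPT$, and $\mathbf r^t$ is independent of $\mathbf v^t$. So the vector from a uniformly random round has expected revenue on the instance at least
$$\alpha\,OPT-\delta\ge(\alpha_0+\delta)OPT.$$
Its revenue never exceeds $OPT$, so it is at least $\alpha_0OPT$ with probability at least $\delta$. A constant number of repetitions gives an RP algorithm for an NP-complete problem. □
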